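# Learning Nearly as Well as Possible: Universal Learning under Arbitrary Processes and Arbitrary Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2021) constructed a self-adaptive rule that learns every noiseless target function under every process for which this is possible. We remove both the assumption on the process and the assumption on the responses. For a bounded metric loss, a single self-adaptive rule has limiting loss at most
$$\kappa=\frac{2}{1-e^{-2}}=2.3130\ldots$$
times the sum of two terms. The first is the long-run loss of any fixed measurable function. The second measures how far the process is from being learnable, and no rule can avoid a constant fraction of it. Hanneke's theorem is the case in which both terms vanish.

The constant $\kappa$ is exactly the best factor in expected loss for inductive rules, even when they are tailored to the input process. It is also optimal among self-adaptive rules that eventually stop revising their predictor. No self-adaptive rule of any kind has a factor below $2.227$ on all learnable processes. On processes with convergent relative frequencies, the optimal self-adaptive factor is exactly $2$.

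## 1. Introduction

A guarantee of learning whenever learning is possible says nothing about what happens when it is not. The theory of Hanneke (2021) identifies the input processes under which a finite labeled sample can drive the long-run loss to zero for every target function. It also provides one rule that succeeds under all of them. Yet altering an arbitrarily small positive fraction of the inputs can take a process outside this family. Similarly, altering a small fraction of the responses can leave no target function to learn.

We ask what can be guaranteed for an entirely arbitrary stream of inputs and responses. A learner that receives labels forever can compare its predictions with those of fixed functions as it goes. In the inductive and self-adaptive settings the labels stop, and we will see that matching the best fixed function is then impossible, even for periodic inputs. It remains possible to come within a constant factor. We determine the best factor for inductive learning, and show that one self-adaptive rule attains it without any knowledge of the process.

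### 1.1 Formal Definitions

Let $\mathcal X$ be a nonempty separable metrizable space with Borel $\sigma$-algebra $\mathcal B$. As in Hanneke (2021), the loss $\ell:\mathcal Y^2\to[0,\infty)$ is a measurable, separable *near-metric*. This means that it is symmetric, vanishes exactly on the diagonal, admits a countable dense set, and satisfies
$$\ell(a,b)\le c\,\big(\ell(a,y)+\ell(y,b)\big)$$
for a constant $c\ge1$. We assume that $\bar\ell=\sup\ell$ is positive and finite. A *metric loss*, such as the $0$-$1$ loss, has $c=1$.

The data are any process $(\mathbb X,\mathbb Y)=\{(X_t,Y_t)\}_{t\ge1}$. A rule may use a random seed $\xi$ independent of the data, and $\mathbb E_\xi$ denotes integration over the seed alone. After $n$ labels, the rule predicts $\hat Y_{n,t}$ at each time $t>n$.

- For a *self-adaptive* rule, $\hat Y_{n,t}$ is a measurable function of $(X_{1:t},Y_{1:n},\xi)$.
- For an *inductive* rule, $\hat Y_{n,t}=f_n(X_{1:n},Y_{1:n},X_t,\xi)$ for a measurable $f_n$ that does not depend on $t$.

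The long-run losses of a rule and of a measurable $f:\mathcal X\to\mathcal Y$ are
$$\mathcal L_n=\limsup_{T\to\infty}\frac1T\sum_{t=n+1}^{T}\ell(\hat Y_{n,t},Y_t),\qquad R(f)=\limsup_{T\to\infty}R_T(f),$$
where $R_T(f)=\frac1T\sum_{t\le T}\ell(f(X_t),Y_t)$. For $A\in\mathcal B$, put $\hat\mu(A)=\limsup_T\frac1T\sum_{t\le T}\mathbf 1_A(X_t)$.

**Condition 1** (Hanneke, 2021). $\mathbb E[\hat\mu(A_k)]\to0$ for every sequence of measurable sets $A_k\downarrow\emptyset$.

Write $\mathcal C_1$ for the family of processes satisfying this condition. It contains every process on a finite set of points. We measure the failure of the condition by the *defect*
$$\Delta=\operatorname*{ess\,sup}_{A_k\downarrow\emptyset}\ \lim_{k\to\infty}\hat\mu(A_k).$$
This is the essential supremum of a family of random variables, indexed by the nonrandom sequences $A_k\downarrow\emptyset$ in $\mathcal B$. It is a $[0,1]$-valued function of $\mathbb X$. By dominated convergence, $\mathbb X\in\mathcal C_1$ if and only if $\Delta=0$ almost surely.

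### 1.2 Summary of the Main Results

Call a rule *universally consistent* under $\mathbb X$ if $\mathcal L_n\to0$ almost surely whenever $Y_t=f^\star(X_t)$ for a measurable $f^\star$. Hanneke (2021, Theorem 7) proved that such a rule exists, in either setting, exactly when $\mathbb X\in\mathcal C_1$. His main positive result (Theorem 5) is that one self-adaptive rule is universally consistent on all of $\mathcal C_1$. Such a rule is called *optimistically universal*. Our main result extends this to all data.

**Theorem 1.** *There is a self-adaptive rule such that, for every process $(\mathbb X,\mathbb Y)$ and every measurable $f$,*
$$\limsup_{n\to\infty}\mathcal L_n\le c^3\kappa\,\big(R(f)+\bar\ell\Delta\big)\quad\text{(a.s.)}.$$

An inductive rule achieves the same bound in expectation if it is given the law of the inputs.

**Theorem 2.** *For every $\mathbb X$ there is an inductive rule such that, for every response process $\mathbb Y$ and every measurable $f$,*
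$$\limsup_{n\to\infty}\mathbb E_\xi\mathcal L_n\le c^3\kappa\,\big(R(f)+\bar\ell\Delta\big)\quad\text{(a.s.)}.$$
*Both this statement and Theorem 1 hold for deterministic rules with $3$ in place of $\kappa$.*

The defect term is needed under every process, even without noise.

**Theorem 3.** *For every $\mathbb X$, every self-adaptive rule, and all $y_0,y_1\in\mathcal Y$, there is a measurable $f^\star:\mathcal X\to\{y_0,y_1\}$ such that the responses $Y_t=f^\star(X_t)$ give*
$$\inf_n\mathcal L_n\ge\frac{\ell(y_0,y_1)}{2c}\,\Delta\quad\text{(a.s.)}.$$

Taking $R(f)=0$ and separating the cases $\mathbb E\Delta=0$ and $\mathbb E\Delta>0$ recovers both of Hanneke's theorems. We also obtain a guarantee outside $\mathcal C_1$. For a metric loss and *every* $\mathbb X$, the worst-case noiseless loss $\sup_{f^\star}\mathbb E[\limsup_n\mathcal L_n]$ of our rule is at most $2\kappa$ times that of any self-adaptive rule designed for $\mathbb X$.

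We next consider the constant. Say that a rule *has factor $\gamma$* under $\mathbb X\in\mathcal C_1$ if
$$\limsup_{n\to\infty}\mathbb E_\xi\mathcal L_n\le\gamma R(f)\quad\text{(a.s.)}$$
for all $\mathbb Y$ and all measurable $f$. By Fatou's lemma, this is implied by the same bound on $\limsup_n\mathcal L_n$.

Say that a self-adaptive rule *settles* if, for every $n$ and every data sequence, the law of $\hat Y_{n,t}$ is eventually a fixed function of $X_t$. All inductive rules settle. So do Hanneke's rule and the rule of Theorem 1.

**Theorem 4.** *Let $\ell$ be a metric loss and let $\mathcal X$ be infinite.*

*(a) For every $\gamma<\kappa$ there is a deterministic $\mathbb X$ with finite range under which no settling rule has factor $\gamma$.*

*(b) If $\gamma<10/(5-\ln(5/3))=2.2275\ldots$, then every self-adaptive rule fails to have factor $\gamma$ under some deterministic $\mathbb X$ with finite range.*

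Thus, for every metric loss, the constant $\kappa$ is optimal in Theorem 2, and it is optimal among settling rules in Theorem 1. For unrestricted self-adaptive rules we do not determine the constant: a gap of less than four percent remains.

There is no gap for the family $\mathrm{CRF}$ of processes with *convergent relative frequencies*, those for which $\frac1T\sum_{t\le T}\mathbf 1_A(X_t)$ converges almost surely for each $A\in\mathcal B$. This family includes all stationary processes and is contained in $\mathcal C_1$ (Hanneke, 2021, Theorem 18).

**Theorem 5.** *Let $\ell$ be a metric loss. One self-adaptive rule has factor $2$ under every $\mathbb X\in\mathrm{CRF}$. If $\mathbb X$ alternates between two distinct points, no self-adaptive rule has a smaller factor under $\mathbb X$.*

Theorems 4(b) and 5 show that $\mathcal C_1$ is strictly harder than $\mathrm{CRF}$ for self-adaptive learning. Noiseless consistency does not detect this difference.

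### 1.3 Related Work

The closest work is Hanneke (2021). Its Section 9 allows conditionally independent noise with a time-invariant optimal function, for certain losses and for $\mathbb X\in\mathcal C_1$, and obtains zero excess loss. We impose no noise model. Theorem 5 shows that zero excess loss is then unattainable.

Later work has concentrated on online learning. Blanchard (2022) found an optimistically universal online rule, and Hanneke and Wang (2024) studied general concept classes. Hanneke (2022) proved online consistency with arbitrary responses under Condition 1. Blanchard and Jaillet (2023) characterized the processes that admit online consistency with adversarial responses. These results use a label at every time step. Blanchard, Cosson and Hanneke (2022) also treat inductive and self-adaptive learning, for unbounded losses and noiseless responses.

Approximation factors arise in a different problem, hypothesis selection for distributions. There, minimum-distance selection gives factor $3$ (Yatracos, 1985), improper methods give $2$ (Bousquet, Kane and Moran, 2019), and mixtures of $n$ candidates give $3-2/n$ (Aamand et al., 2025).

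Several ingredients of our proofs have earlier sources. From Hanneke (2021) we take countable approximating classes, random-bit targets, minimization of the worst loss over prefixes, and comparison of hypotheses on unlabeled data. The triangle inequalities in his proof lead naturally to a factor $3$. Our compatibility test follows the method of Lepski (1990). The random threshold resembles randomized ski rental (Karlin et al., 1994), and the factor $2$ from copying labels is the argument of Cover and Hart (1967). Staged counterexamples appear in Nobel (1999) and Hanneke (2021). The main new components are the selection rule that attains $\kappa$, the reduction to finite games in Section 4, and the two games constructed there.

## 2. A Quantitative Form of Condition 1

### 2.1 Basic Lemmas

Fix $\mathbb X$ and define the probability measure $\nu(A)=\sum_{t\ge1}2^{-t}\,\mathbb P(X_t\in A)$. A $\nu$-null set is almost surely never visited.

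**Lemma 6.** *(i) If $\sum_j\nu(B_j)<\infty$, then $\limsup_j\hat\mu(B_j)\le\Delta$ almost surely.*

*(ii) There are measurable sets $A_k\downarrow\emptyset$ such that, almost surely, $\hat\mu(A_k)\ge\Delta$ for all $k$.*

**Proof.** For (i), the set $B=\limsup_jB_j$ is $\nu$-null. The sets $A_k=\big(\bigcup_{j\ge k}B_j\big)\setminus B$ decrease to $\emptyset$, and almost surely
$$\hat\mu(B_k)\le\hat\mu(A_k)\quad\text{for all }k.\tag{1}$$
The claim follows from the definition of $\Delta$.

For (ii), an essential supremum is almost surely the supremum of a countable subfamily. Hence $\Delta=\sup_i\lim_k\hat\mu(A^i_k)$ for some sequences $A_k^i\downarrow\emptyset$, $i\ge1$. Choose $k(i,j)$ with $\nu(A^i_{k(i,j)})\le2^{-i-j}$, and let $B_j=\bigcup_iA^i_{k(i,j)}$. Then $\nu(B_j)\le2^{-j}$ and $\hat\mu(B_j)\ge\Delta$ almost surely. Now apply (1). ∎

The next lemma is a quantitative counterpart of Lemma 24 of Hanneke (2021).

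**Lemma 7.** *There are measurable functions $g_1,g_2,\ldots$, each with finite range, such that for every $(\mathbb X,\mathbb Y)$ and every measurable $f$,*
$$R_*:=\inf_iR(g_i)\le c\,\big(R(f)+\bar\ell\Delta\big)\quad\text{(a.s.)}.$$

**Proof.** Let $\mathcal A$ be the countable algebra generated by a countable base of $\mathcal X$, and let $a_1,a_2,\ldots$ be dense in $\mathcal Y$. Enumerate as $g_1,g_2,\ldots$ the functions that take values among the $a_i$ and are constant on the cells of a finite partition from $\mathcal A$.

Fix $j$. Let $C_i$ be the set of $x$ for which $i$ is the least index with $\ell(a_i,f(x))\le1/j$. These sets partition $\mathcal X$, so $\nu(\bigcup_{i>I}C_i)\le2^{-j-1}$ for some $I$. Since $\mathcal A$ generates $\mathcal B$, there are $C_1',\ldots,C_I'\in\mathcal A$ with $\sum_{i\le I}\nu(C_i\triangle C_i')\le2^{-j-1}$.

Let $g(x)=a_i$ for the least $i\le I$ with $x\in C_i'$, and let $g(x)=a_1$ if there is none. Then $g$ is in our enumeration. Outside the set
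$$B_j=\bigcup_{i>I}C_i\ \cup\ \bigcup_{i\le I}(C_i\triangle C_i')$$
we have $\ell(g(x),f(x))\le1/j$. Therefore $R_*\le c\,(R(f)+1/j+\bar\ell\hat\mu(B_j))$. As $\nu(B_j)\le2^{-j}$, Lemma 6(i) completes the proof. ∎

### 2.2 The Defect is Unavoidable

**Proof of Theorem 3.** Take $A_k$ from Lemma 6(ii), enlarging $A_1$ to $\mathcal X$. For $\omega\in\{0,1\}^{\mathbb N}$, let $f_\omega$ equal $y_{\omega_k}$ on $A_k\setminus A_{k+1}$. Let the bits of $\omega$ be independent and fair.

Fix a seed and a sample path with $\hat\mu(A_k)\ge\Delta$ for all $k$. Also fix $n$ and $b\in\{y_0,y_1\}^n$, and let $\hat y_t$ be the predictions of the rule trained on the labels $b$. These predictions do not depend on $\omega$. Define
$$\Lambda_{n,b}(\omega)=\lim_{k\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t=n+1}^T\mathbf 1_{A_k}(X_t)\,\ell(\hat y_t,f_\omega(X_t)).$$
The expression under the outer limit is nonincreasing in $k$ and depends only on $\omega_k,\omega_{k+1},\ldots$. By Kolmogorov's zero-one law, $\Lambda_{n,b}$ is almost surely constant.

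The relaxed triangle inequality and subadditivity of the limit superior give
$$\Lambda_{n,b}(\omega)+\Lambda_{n,b}(1-\omega)\ge\ell(y_0,y_1)\Delta/c.$$
Since $1-\omega$ has the same law as $\omega$, the constant is at least $\ell(y_0,y_1)\Delta/(2c)$.

For almost every $\omega$, this bound holds simultaneously for the countably many pairs $(n,b)$. Under the target $f_\omega$ we have $\mathcal L_n\ge\Lambda_{n,b}(\omega)$ with $b=f_\omega(X_{1:n})$. Fubini's theorem now gives one $\omega$ for which the asserted bound holds for almost every path and seed. ∎

## 3. Learning with Arbitrary Responses

We construct a list of candidate functions, each with a claimed bound on its long-run loss. At any fixed position in the list, the claim becomes correct once $n$ is large enough. The learner cannot tell how many of the claims are already correct, and it hedges by choosing a candidate at random.

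### 3.1 Candidates and a Random Threshold

For $k\le n$, let $h_{n,k}$ be the first minimizer of $\max_{k\le s\le n}R_s(g)$ among $g_1,\ldots,g_k$. Its claimed bound is
$$r_{n,k}=\frac1k+\max_{k\le s\le n}R_s(h_{n,k}).$$

**Lemma 8.** *The following hold on every sample path.*

*(i) For each $k$ and all sufficiently large $n$, $\ \sup_{s\ge k}R_s(h_{n,k})\le r_{n,k}-\frac1{2k}$.*

*(ii) $\limsup_{k\to\infty}\sup_{n\ge k}r_{n,k}\le R_*$.*

**Proof.** For each of the finitely many $i\le k$, the quantity $\max_{k\le s\le n}R_s(g_i)$ increases to $\sup_{s\ge k}R_s(g_i)$. Eventually all these differences are at most $1/(2k)$, which proves (i).

For $n\ge k\ge i$ we have $r_{n,k}\le1/k+\sup_{s\ge k}R_s(g_i)$. The right side tends to $R(g_i)$ as $k\to\infty$, which proves (ii). ∎

Let $Z$ have density $\kappa/(2z^2)$ on $[1,e^2]$. The value of $\kappa$ makes this a probability density. Given positive numbers $r_1,\ldots,r_K$, define the *selected index*
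$$V=\min\Big\{v\le K:\ r_v\le Z\min_{k\le K}r_k\Big\}.\tag{2}$$

**Lemma 9.** *For every $u\le K$,*
$$\mathbb E\big[r_V+2r_u\mathbf 1\{V>u\}\big]\le\kappa\,r_u.$$
*If $Z$ is replaced by the constant $1$, the inequality holds with $3$ in place of $\kappa$.*

**Proof.** Let $a=\min_kr_k$. Integration gives $\mathbb EZ=\kappa$, and $\mathbb P(Z<z)\le\frac\kappa2(1-1/z)$ for all $z\ge1$. We have $r_V\le aZ$, and $V>u$ implies $Z<r_u/a$. Hence the expectation is at most
$$\kappa a+\kappa r_u(1-a/r_u)=\kappa r_u.$$
If $Z=1$, then $r_V=a\le r_u$, which gives the second claim. ∎

For functions $g,h$, put
$$D_s(g,h)=\frac1s\sum_{t\le s}\ell(g(X_t),h(X_t)),\qquad D(g,h)=\limsup_{s\to\infty}D_s(g,h).$$
These quantities involve no responses. The next lemma shows that it suffices to find a long initial segment of candidates whose distances are compatible with their claims.

**Lemma 10.** *Fix a sample path. Suppose that $1\le K_n\le n$, $K_n\to\infty$, $0\le\varepsilon_n\to0$, and*
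$$D(h_{n,u},h_{n,v})\le c\,(r_{n,u}+r_{n,v})+\varepsilon_n\qquad(u<v\le K_n).\tag{3}$$
*Let $V_n$ be selected by (2) from $r_{n,1},\ldots,r_{n,K_n}$. Then*
$$\limsup_{n\to\infty}\mathbb E_Z\,R(h_{n,V_n})\le c^2\kappa R_*.$$
*For $Z=1$ the same holds with $3$ in place of $\kappa$.*

**Proof.** Fix $u$. For large $n$ we have $K_n\ge u$, and Lemma 8(i) gives $R(h_{n,v})\le r_{n,v}$ for every $v\le u$. For $u<v\le K_n$, inequality (3) gives
$$R(h_{n,v})\le c\big(R(h_{n,u})+D(h_{n,u},h_{n,v})\big)\le c^2(r_{n,v}+2r_{n,u})+c\varepsilon_n.$$
By Lemma 9, $\mathbb E_ZR(h_{n,V_n})\le c^2\kappa r_{n,u}+c\varepsilon_n$. Let $n\to\infty$ and then $u\to\infty$, using Lemma 8(ii). The case $Z=1$ is identical. ∎

### 3.2 Inductive Rules for a Known Process

**Proof of Theorem 2.** Let $\hat D_n(g_i,g_j)=\mathbb E[D(g_i,g_j)\mid X_{1:n}]$. This is a measurable function of $X_{1:n}$ that can be chosen using only the law of $\mathbb X$. By Lévy's martingale convergence theorem, for each $k$,
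$$e_{n,k}:=\max_{i,j\le k}\big|\hat D_n(g_i,g_j)-D(g_i,g_j)\big|\to0\quad\text{(a.s.)}.$$
Choose positive integers $n_1<n_2<\cdots$ with $\mathbb P(\sup_{n\ge n_k}e_{n,k}>1/k)\le2^{-k}$. Let $k_n$ be the largest $k$ with $n_k\le n$, or $1$ if there is none. Then $k_n\le n$ and $k_n\to\infty$. The Borel–Cantelli lemma gives $\varepsilon_n:=e_{n,k_n}\to0$ almost surely.

Let $K_n$ be the largest $K\le k_n$ such that
$$\hat D_n(h_{n,u},h_{n,v})\le c\,(r_{n,u}+r_{n,v})\qquad(u<v\le K).$$
The value $K=1$ always qualifies. The rule draws $Z$ once, selects $V_n$ from $r_{n,1},\ldots,r_{n,K_n}$ by (2), and outputs $h_{n,V_n}$. It uses finitely many measurable comparisons, so it is measurable.

Inequality (3) holds by construction. For fixed $K$ and large $n$, Lemma 8(i) shows that all $u<v\le K$ satisfy
$$D(h_{n,u},h_{n,v})\le c\big(R(h_{n,u})+R(h_{n,v})\big)\le c\,(r_{n,u}+r_{n,v})-1/K.$$
Almost surely, $k_n\ge K$ and $\varepsilon_n\le1/K$ for large $n$, and then $K_n\ge K$. Thus $K_n\to\infty$ almost surely. Since $\mathcal L_n=R(h_{n,V_n})$, Lemmas 10 and 7 give the bound. Taking $Z=1$ gives the deterministic inductive rule. The deterministic self-adaptive rule is obtained in the next proof. ∎

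### 3.3 One Self-Adaptive Rule for All Processes

**Proof of Theorem 1.** For $t>n$, let $K_{n,t}$ be the largest $K\le n$ such that
$$D_s(h_{n,u},h_{n,v})\le c\,(r_{n,u}+r_{n,v})\qquad(u<v\le K,\ \ n\le s<t).\tag{4}$$
At time $t$, draw an independent copy of $Z$, select $V$ from $r_{n,1},\ldots,r_{n,K_{n,t}}$ by (2), and predict $h_{n,V}(X_t)$. This is a measurable self-adaptive rule, and it does not depend on the law of the data.

Fix a sample path. The positive integers $K_{n,t}$ are nonincreasing in $t$, so they eventually equal some $K_n$. In particular, the rule settles. Inequality (4) holds with $K=K_n$ for all $s\ge n$, so (3) holds with $\varepsilon_n=0$.

For fixed $K$ and large $n$, Lemma 8(i) gives, for all $s\ge n$ and $u<v\le K$,
$$D_s(h_{n,u},h_{n,v})\le c\big(R_s(h_{n,u})+R_s(h_{n,v})\big)\le c\,(r_{n,u}+r_{n,v}).$$
Hence $K_n\to\infty$, and Lemma 10 applies.

Given the data, the losses at different times are independent and bounded. By the strong law of large numbers, almost surely, for all $n$,
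$$\mathcal L_n=\limsup_{T\to\infty}\mathbb E_ZR_T(h_{n,V_n})\le\mathbb E_ZR(h_{n,V_n}).$$
Lemmas 10 and 7 complete the proof. Taking $Z=1$ gives a deterministic rule with $3$ in place of $\kappa$. ∎

## 4. Nonexistence of Rules with Smaller Factors

Throughout this section, $\ell$ is a metric and $\mathcal X$ is infinite. We prove Theorem 4 through three lemmas. The first reduces the problem to a finite game, and the other two construct the games.

### 4.1 Reduction to a Finite Game

Let $\mathcal V$ be a finite set of positive numbers, called *budgets*. Identify the subsets of $\mathcal V$ with distinct points of $\mathcal X$, called *letters*. For each $v\in\mathcal V$, *expert $v$* assigns the label $\mathbf 1\{v\in x\}$ to the letter $x$.

A *scenario* of length $\lambda$ consists of a word $x$ of $\lambda$ letters, labels $y\in\{0,1\}^\lambda$, and a budget $u\in\mathcal V$, subject to two requirements.

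- **(S1)** Every expert $v\ge u$ makes at most $v$ mistakes on $(x,y)$.
- **(S2)** There are *neutral labels* $z\in\{0,1\}^\lambda$ such that every expert $v\in\mathcal V$ makes at most $v$ mistakes on $(x,z)$.

A *forecaster* assigns numbers $q_1,\ldots,q_\lambda\in[0,1]$ to each word, and its *cost* is $\sum_l|q_l-y_l|$. It is *causal* if $q_l$ depends only on $x_{1:l}$. It is *memoryless* if $q_l=q(x_l)$ for a single function $q$.

A causal (respectively memoryless) *$\gamma$-trap* is a finite set of scenarios of a common length, such that every causal (respectively memoryless) forecaster has cost at least $\gamma u$ in one of the scenarios $(x,y,u)$.

**Lemma 11.** *Let $0<\gamma<\gamma'$.*

*(a) If a memoryless $\gamma'$-trap exists, there is a deterministic $\mathbb X$ with finite range under which no settling rule has factor $\gamma$.*

*(b) If a causal $\gamma'$-trap exists, every self-adaptive rule fails to have factor $\gamma$ under some deterministic $\mathbb X$ with finite range.*

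**Proof.** Identify $0$ and $1$ with two elements of $\mathcal Y$ at distance $d>0$, and let $\pi(a)=\min\{1,\ell(a,0)/d\}$. The triangle inequality gives
$$\ell(a,\beta)\ge d\,|\pi(a)-\beta|\qquad(a\in\mathcal Y,\ \beta\in\{0,1\}).\tag{5}$$

Choose a positive integer $Q$ with $\gamma'Q/(Q+\lambda)>\gamma$. For $j\ge0$, put $N_j=(Q+\lambda)^{j^2}$ and $T_j=(Q+\lambda)N_j$. For $j\ge1$, *block $j$* is the time interval $(QN_j,T_j]$. The blocks are disjoint, and $T_{j-1}/N_j\to0$.

Outside the blocks we use the letter $\emptyset$ and the label $0$, on which all experts are correct. Block $j$ will carry a scenario $(x^j,y^j,u^j)$ of the trap, with each position repeated $N_j$ times. Its labels will be either $y^j$ or the neutral labels $z^j$.

*Step 1: the inputs.* A *history* is a pair $(i,b)$ with $i\ge0$ and $b\in\{0,1\}^{T_i}$. We arrange the following property.

> For each history $(i,b)$ there are a budget $u(i,b)$ and an infinite set $J(i,b)$ of blocks $j>i$ with $u^j=u(i,b)$. On each of these blocks, the rule trained on $b$ with $n=T_i$ has expected total loss at least $d\gamma'u^jN_j$ against the labels $y^j$.

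For (a), let the blocks cycle through the scenarios. These inputs do not depend on the rule. Given a settling rule and a history, the number $\mathbb E_\xi\pi(\hat Y_{n,t})$ equals $q(X_t)$ for all large $t$, for some function $q$. This memoryless forecaster has cost at least $\gamma'u$ in some scenario. By (5), we may take $J(i,b)$ to consist of the sufficiently late blocks carrying that scenario.

For (b), fix the rule. List the histories so that each appears infinitely often and the $j$th entry $(i,b)$ has $i<j$. Suppose the inputs before block $j$ have been chosen, and train the rule on the $j$th entry. For any word $x$, let $q_l(x)$ be the average of $\mathbb E_\xi\pi(\hat Y_{n,t})$ over the $N_j$ copies of position $l$, when $x$ is placed in block $j$. This forecaster is causal. Place in block $j$ a scenario in which its cost is at least $\gamma'u^j$. As $\mathcal V$ is finite, some budget occurs infinitely often for each history, and (5) gives the property.

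*Step 2: the labels.* We proceed in stages and maintain a finite list of histories. Initially the list is empty and the labels through $T_0$ are $0$.

At the start of a stage, the labels chosen so far form a history $(i,b)$. Add it to the list, and call $u=u(i,b)$ the budget of the stage. Then take, one after another, the listed histories $(i',b')$ with $u(i',b')=u$. For each of them, choose a block $j\in J(i',b')$ beyond all blocks labeled so far. Give this block the labels $y^j$, and give any skipped blocks their neutral labels. Every stage labels at least one new block, so this defines an infinite label sequence.

Let $u^*$ be the largest budget that occurs at infinitely many stages. Let $f$ be expert $u^*$, extended by $0$ to the rest of $\mathcal X$. Every sufficiently late block has either neutral labels or labels $y^j$ with $u^j\le u^*$. By (S1) and (S2), $f$ makes at most $u^*N_j$ mistakes there. So for large $j$ and $QN_j<T\le QN_{j+1}$, it makes at most $T_{j-1}+u^*N_j$ mistakes by time $T$. Therefore
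$$R(f)\le du^*/Q.$$

Infinitely many listed histories have budget $u^*$, and each is a prefix of the final label sequence. For each such $(i,b)$, infinitely many blocks $j\in J(i,b)$ receive the labels $y^j$. Fatou's lemma for bounded variables, applied along the ends of these blocks, gives
$$\mathbb E_\xi\mathcal L_{T_i}\ge\frac{d\gamma'u^*}{Q+\lambda}>\gamma\,\frac{du^*}{Q}.$$
The middle term does not depend on $i$. Hence $\limsup_n\mathbb E_\xi\mathcal L_n>\gamma R(f)$. ∎

### 4.2 The Factor $\kappa$ is Necessary for Inductive Learning

**Lemma 12.** *A memoryless $\gamma$-trap exists for every $\gamma<\kappa$.*

**Proof.** Take positive integers $m<M$ such that $H=\sum_{s=m+1}^M1/s$ lies in $[1,2]$. Let $\mathcal V=\{m,\ldots,M\}$, and write $[s,t)$ for the letter $\{s,\ldots,t-1\}$.

We specify words by rational multiplicities. Multiplying all multiplicities and budgets by $M!$ turns them into ordinary words. We then pad these to a common length with the letter $\emptyset$ and the label $0$. Padding causes no expert mistakes and cannot decrease a forecaster's cost.

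For each $u\in\{m+1,\ldots,M\}$, the scenario with budget $u$ is as follows.

| Row | Letter | Multiplicity | Label |
|---|---|---|---|
| 1 | $\emptyset$ | $u$ | $1$ |
| 2 | $\emptyset$ | $u$ | $0$ |
| 3 | $[u,t)$, for each $u<t\le M$ | $u/t$ | $1$ |
| 4 | $[u,M+1)$ | $\sum_{s=m+1}^{u}(u/s-1)$ | $1$ |
| 5 | $[s,u)$, for each $m<s<u$ | $1$ | $0$ |
| 6 | $[t,M+1)$, for each $u<t\le M$ | $1-u/t$ | $0$ |

*Requirement (S1).* An expert $v\ge u$ errs exactly on row 1 and on the entries of rows 3 and 6 with $t\le v$. Its number of mistakes is
$$u+\sum_{t=u+1}^v\Big(\frac ut+1-\frac ut\Big)=v.\tag{6}$$

*Requirement (S2).* Rows 3 and 4 have total multiplicity $u(H-1)+m$. Obtain $z$ by changing the label to $0$ on row 1, and on a portion of rows 3 and 4 of multiplicity $u(H-1)$. An expert $v\ge u$ then makes at most $v-u+u(H-1)\le v$ mistakes. An expert $v<u$ makes $m$ mistakes on the unchanged portion of rows 3 and 4. It makes $v-m$ mistakes on row 5 and none elsewhere, for a total of $v$.

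*The forecaster's cost.* Superpose the scenarios, giving weight $1/u$ to the one with budget $u$. We claim that every letter then receives equal weight on its two labels. This is clear for $\emptyset$.

For $m<s<t\le M$, the letter $[s,t)$ has label $1$ with weight $\frac1s\cdot\frac st=\frac1t$, from row 3 of scenario $s$. It has label $0$ with weight $\frac1t$, from row 5 of scenario $t$.

For $m<t\le M$, the letter $[t,M+1)$ has label $1$ with weight $\sum_{s=m+1}^{t}(\frac1s-\frac1t)$, from row 4 of scenario $t$. It has label $0$ with weight $\sum_{u=m+1}^{t-1}(\frac1u-\frac1t)$, from row 6 of the scenarios $u<t$. These sums agree, which proves the claim.

It follows that all memoryless forecasters have the same weighted cost. We may compute it using expert $M$, and by (6) it equals $\sum_uM/u=HM$. There are $M-m$ scenarios, so each forecaster has cost at least $\frac{HM}{M-m}\,u$ in one of them.

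Finally, let $m\to\infty$ and take $M$ maximal with $H\le2$. Then $H\to2$ and $M/m\to e^2$, so
$$\frac{HM}{M-m}\to\frac2{1-e^{-2}}=\kappa.\qquad∎$$

### 4.3 A Lower Bound for All Self-Adaptive Rules

A causal forecaster can recognize the budget from the words of Lemma 12. The next construction reveals the relevant budgets one binary digit at a time, and makes the forecaster pay for each digit.

**Lemma 13.** *A causal $\gamma$-trap exists for every $\gamma<10/(5-\ln(5/3))$.*

**Proof.** Let $N=2^k$ and $\mathcal V=\{N+2j:0\le j<2N\}$. We describe a random scenario, whose finite support will be the trap. Draw $\sigma$ uniformly from $\{0,\ldots,N-1\}$. Let $\sigma_0,\ldots,\sigma_{k-1}$ be its binary digits, least significant first. Put
$$s=N+2\sigma,\qquad t=s+2N.$$
Both are budgets.

*First part of the word.* For $0\le i\le k$, let $p_i(j)$ be the largest integer at most $j$ that is congruent to $\sigma$ modulo $2^i$. Then $p_0(j)=j$ and $p_i(j)-p_{i+1}(j)\in\{0,2^i\}$.

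There are $k$ rounds, numbered $i=0,\ldots,k-1$. Round $i$ has $2^{i+1}$ positions, all labeled $\sigma_i$ in both $y$ and $z$. We specify its letters through the votes of the experts. If $p_i(j)\ge0$, expert $v=N+2j$ votes digit $i$ of $p_i(j)$ throughout the round. Otherwise it votes $0$ on the first half and $1$ on the second half. It makes $2(p_i(j)-p_{i+1}(j))$ mistakes in the former case and $2^i$ in the latter.

If $v\ge s$, then $j\ge\sigma$ and all the $p_i(j)$ are nonnegative. The mistakes telescope to $2(j-p_k(j))$, which equals
$$v-s\quad\text{if }s\le v<t,\qquad\qquad v-t\quad\text{if }v\ge t.\tag{7}$$
If $v<s$, then $p_k(j)<0$. Let $i$ be the last index with $p_i(j)\ge0$. The number of mistakes is
$$2(j-p_i(j))+2^{i+1}+\sum_{l=i+1}^{k-1}2^l\le2j+N=v.\tag{8}$$

The letters through round $i$ depend only on $\sigma_0,\ldots,\sigma_{i-1}$, while the label $\sigma_i$ is an independent fair bit. Every causal forecaster therefore has expected cost $\sum_{i<k}2^i=N-1$ on the first part.

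*Second part of the word.* Append three segments:

- segment A, consisting of $s$ copies of $\{v\in\mathcal V:s\le v<t\}$;
- segment B, consisting of $t$ copies of $\{v\in\mathcal V:v\ge t\}$;
- segment C, consisting of $2t$ copies of $\emptyset$.

Pad to a common length as before. The neutral labels on this part are all $0$. They add no mistakes for $v<s$, add $s$ for $s\le v<t$, and add $t$ for $v\ge t$. By (7) and (8), requirement (S2) holds.

Given $\sigma$, choose one of the following cases. Random positions form a uniformly chosen subset of the stated size.

| Probability | Budget $u$ | Positions of the second part labeled $1$ |
|---|---|---|
| $s/(2t)$ | $N$ | none |
| $1/2$ | $s$ | all of A, and $s$ random positions of B |
| $N/t$ | $t$ | all of B, and $t$ random positions of C |

In the first case $y=z$. In the second case, the second part adds $s$ mistakes for $s\le v<t$ and $s+(t-s)=t$ mistakes for $v\ge t$. In the third case, it adds $t$ mistakes for $v\ge t$. By (7), requirement (S1) holds in all cases.

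*The forecaster's cost.* Given $\sigma$, the word is fixed. Each label in A or B equals $1$ with probability $1/2$, and each label in C equals $1$ with probability $N/(2t)\le1/2$. The conditional expected cost on the second part is thus at least $(s+t)/2+N=t$. Altogether,
$$\mathbb E[\text{cost}]\ge N-1+\mathbb Et,\qquad\mathbb Eu=\mathbb E\Big[\frac t2+\frac{Ns}{2t}\Big].$$
By averaging, every causal forecaster has cost at least $\gamma_Nu$ in some scenario of the support, where $\gamma_N=(N-1+\mathbb Et)/\mathbb Eu$.

As $k\to\infty$, the law of $t/N$ tends to the uniform law on $[3,5]$. Hence $\mathbb Et/N\to4$ and $\mathbb E[s/t]=1-2\,\mathbb E[N/t]\to1-\ln(5/3)$. It follows that
$$\gamma_N\to\frac{5}{2+\frac12(1-\ln(5/3))}=\frac{10}{5-\ln(5/3)}.\qquad∎$$

Lemmas 11 and 12 prove Theorem 4(a). Lemmas 11 and 13 prove Theorem 4(b).

## 5. Processes with Convergent Relative Frequencies

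**Proof of Theorem 5.** *Upper bound.* Let $\Pi_k$ be the finite partition of $\mathcal X$ generated by $g_1,\ldots,g_k$, and let $P_s^k$ be the empirical distribution of $X_{1:s}$ on its cells. Let $K_{n,t}$ be the largest $k\le n$ such that
$$\|P^k_s-P^k_n\|_1\le2/k\qquad(n\le s<t).$$
The value $k=1$ always qualifies. At time $t$, independently choose a uniformly random training index whose input lies in the same cell of $\Pi_{K_{n,t}}$ as $X_t$, and predict its label. If there is no such index, predict a fixed value.

The sequence $K_{n,t}$ is nonincreasing in $t$ and eventually equals some $K_n$. For $\mathbb X\in\mathrm{CRF}$, almost surely $P^k_s$ converges as $s\to\infty$ for every $k$. Hence $K_n\to\infty$.

Fix $i$, and take $n$ with $K_n\ge i$. For large $t$, the quantity $\mathbb E_\xi\ell(\hat Y_{n,t},g_i(X_t))$ is a fixed $[0,\bar\ell]$-valued function of the cell of $\Pi_{K_n}$ containing $X_t$. Since $g_i$ is constant on cells, the mean of this function under $P_n^{K_n}$ is $R_n(g_i)$. The triangle inequality and the strong law of large numbers give, almost surely,
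$$\mathcal L_n\le R(g_i)+R_n(g_i)+2\bar\ell/K_n.$$
Thus $\limsup_n\mathcal L_n\le2R_*$. Since $\mathrm{CRF}\subseteq\mathcal C_1$, Lemma 7 gives $R_*\le R(f)$ almost surely.

*Lower bound.* Let $\mathbb X$ alternate between $x_0$ and $x_1$, and fix $y_0,y_1$ with $d=\ell(y_0,y_1)>0$. Suppose that a rule has factor $\gamma$ under $\mathbb X$. We construct labels in stages.

At stage $j\ge1$, consider continuing the labels chosen so far by $y_0$ forever. The constant function $y_0$ then has zero long-run loss. So there is an $n_j$, beyond the labels already chosen, such that $\mathbb E_\xi\mathcal L_{n_j}\le1/j$ for this continuation. Use the label $y_0$ through time $n_j$, and then $y_1$ through time $(j+1)n_j$.

In the final sequence, the rule trained at time $n_j$ makes the same predictions as it did in the continuation considered at stage $j$. Along the times $(i+1)n_i$, the proportion of labels $y_1$ tends to one. Since $\ell(a,y_1)\ge d-\ell(a,y_0)$ for every $a$, the final sequence has $\mathbb E_\xi\mathcal L_{n_j}\ge d-1/j$.

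The labels change only $O(\log T)$ times before time $T$. Therefore a function with $f(x_0)=y_0$ and $f(x_1)=y_1$ has $R(f)=d/2$. We conclude that $\gamma\ge2$. ∎

## 6. Open Problems

Three questions about the constants remain.

- **Open Problem 1.** For a metric loss, what is the best factor of a single unrestricted self-adaptive rule on $\mathcal C_1$? It lies between $10/(5-\ln(5/3))$ and $\kappa$. By Theorem 4(a), a rule that improves on $\kappa$ cannot settle.
- **Open Problem 2.** For a metric loss and noiseless responses, what is the best coefficient of $\bar\ell\Delta$ attainable by one rule for all processes? When $\mathcal X$ is infinite, Theorems 1 and 3 place it in $[1/2,\kappa]$.
- **Open Problem 3.** What are the optimal factors for the squared loss? Theorems 1 and 2 apply with $c=2$, but we have not optimized the dependence on $c$.
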